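# The autocorrelation function determines a scalar Langevin equation with nonlinear polynomial drift and constant diffusion, up to shift and reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary scalar Langevin processes with nonlinear polynomial drift and constant diffusion are considered. It is shown that the autocovariance, sampled at any fixed rate, determines the drift and the diffusion of every such process up to a shift and a reflection of the state variable. This remains true in the presence of independent, exponentially correlated measurement noise of unknown strength and arbitrary relaxation time. It also holds for each component of a linear mixture of finitely many independent processes of this kind, provided that no two are affine images of each other in law. The proof rests on an asymptotic formula for the exponentially small weights of the fast relaxation modes. For one process from a compact parameter set in Gaussian noise of variance $\sigma^2$, the record length needed for reconstruction is of order $\sigma^4$, whatever the degree of the drift.

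## I. Introduction

Drift and diffusion functions of a Langevin process can be estimated even when the data carry strong, exponentially correlated measurement noise [1–3]. The procedure of Lehle [2] has two stages. The first uses the matrix

$$\mathbf Z(\tau)=\big\langle[\mathbf X^*(t+\tau)-\mathbf X^*(t)]\,\mathbf X^{*t}(t)\big\rangle, \tag{1}$$

which is the autocovariance of the noisy signal $\mathbf X^*$ up to a constant. The noise enters $\mathbf Z$ through an exponential. The contribution of the signal is fitted by a polynomial in $\tau$ and then discarded, which requires the noise to be much faster than the signal. The second stage obtains polynomial drift and diffusion functions from further, nonlinear statistics.

The question raised here is how much the discarded part of $\mathbf Z$ says about the signal. A second-order statistic would not be expected to fix a nonlinearity of arbitrary degree. For scalar processes with nonlinear polynomial drift and constant diffusion, however, it fixes everything except the substitution $X\to\pm X+\text{const}$, which no autocovariance can detect. There are no exceptional parameter values, and no separation of time scales is needed.

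Earlier identification results use richer data. Spectral identification of a scalar diffusion uses the stationary density and an eigenfunction [4]. Deconvolution of a hidden Markov chain from unknown white noise uses the joint law of consecutive observations [5]. Second-order source separation finds mixing vectors, but not the nonlinear dynamics of the sources [6].

The closest results are inverse theorems for Schrödinger operators. A potential well is determined up to translation and reflection, under additional hypotheses, by its spectra for a sequence $\hbar\to0$ [7,8]. Coefficients of a polynomial potential can be read off from eigenvalue asymptotics [9]. An autocovariance belongs to a single operator, and it hides every eigenvalue whose weight vanishes. The idea of reading coefficients from an asymptotic expansion will therefore be applied to the weights.

These weights are squared matrix elements between the ground state and the highly excited states of an anharmonic oscillator. The method of splitting the excited state into two waves and deforming the contour is due to Landau [10]. For quartic oscillators there are rigorous exponential upper bounds [11] and resummed perturbative calculations [12], and Landau's method has recently been combined with exact WKB analysis [13]. The inverse problem needs two-sided bounds with the exponent correct up to a logarithm, for arbitrary lower-order coefficients. Such bounds are proved below.

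Sections II and III introduce signal and noise, and section IV states the identification theorems. The asymptotic formula for the weights is given in section V and inverted in section VI. Finite records are treated in section VII. Section VIII gives examples, including some that mark the limits of the result. The asymptotic formula is proved in appendices A and B.

## II. Stochastic process

Consider the scalar Itô equation

$$dX=D^{(1)}(X)\,dt+\sqrt{D^{(2)}}\,dW \tag{2}$$

with a constant $D^{(2)}>0$ and a nonlinear polynomial $D^{(1)}$. A stationary solution exists exactly when $D^{(1)}$ has odd degree and negative leading coefficient. Only stationary solutions are considered. Then $X=bX_v$, where $b=\sqrt{D^{(2)}/2}$ and

$$dX_v=-2v(X_v)\,dt+\sqrt2\,dW,\qquad v(x)=-\frac{D^{(1)}(bx)}{2b}. \tag{3}$$

A real polynomial $v(x)=ax^d+\dots$ with $a>0$ and odd $d\ge3$ will be called *admissible*. The process $-X_v$ belongs to $\hat v(x):=-v(-x)$. Two admissible polynomials $v$ and $\tilde v$ are *equivalent* if $\tilde v$ is a translate of $v$ or of $\hat v$. This means that $X_{\tilde v}$ has the law of an affine function of $X_v$.

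The stationary density of $X_v$ is $\psi_0^2$, with $\psi_0(x)=\psi_0(0)\exp(-\int_0^xv)$. Multiplication by $\psi_0$ transforms the negative generator into [14]

$$H=-\partial_x^2+U,\qquad U=v^2-v'. \tag{4}$$

This operator has simple eigenvalues $0=\lambda_0<\lambda_1<\dots\to\infty$. Its real normalized eigenfunctions $\psi_n$ are entire, and $\psi_n$ has $n$ real zeros. The autocovariance of $X_v$ is

$$C_v(\tau)=\sum_{n\ge1}w_ne^{-\lambda_n\tau},\qquad w_n=\big(I^{(1)}_n\big)^2,\qquad I^{(m)}_n:=\int x^m\psi_0\psi_n\,dx. \tag{5}$$

Equivalent polynomials have the same $C_v$.

## III. Measurement noise

A sampling interval $\Delta t>0$ is fixed. Let $\mathsf S$ be the shift $(\mathsf Ss)_k=s_{k+1}$. A sequence $(s_k)_{k\ge0}$ is called *rational* if $P(\mathsf S)s=0$ for some polynomial $P\neq0$. Rational sequences form a vector space, which contains the constants and all sequences of finite support.

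The noise $\mathbf Y$ is assumed to be stationary and independent of the signal. The entries of its autocovariance $\mathbf C_Y(k\Delta t)$ are assumed to be rational sequences tending to zero.

The Ornstein–Uhlenbeck noise of [2] has $\mathbf C_Y(k\Delta t)=\mathbf M_0^k\mathbf V$. By the Cayley–Hamilton theorem it satisfies the assumption for all relaxation times. White noise and ARMA noise, Gaussian or not, are also included.

## IV. Noisy stochastic process

Let the observed process in $N\ge1$ dimensions be

$$\mathbf X^*(t)=\mathbf m+\sum_{i=1}^r\mathbf b_i\,X_{v_i}(t)+\mathbf Y(t). \tag{6}$$

The $X_{v_i}$ are independent, the $v_i$ are admissible and pairwise inequivalent, and the vectors $\mathbf b_i$ are nonzero. The number $r$ and the degrees are unknown, and $r$ may exceed $N$. The case $N=r=1$ is a noisy observation of Eq. (2). Equation (1) becomes

$$\mathbf Z(\tau)=\sum_i\mathbf b_i\mathbf b_i^t\,[C_{v_i}(\tau)-C_{v_i}(0)]+\mathbf C_Y(\tau)-\mathbf C_Y(0). \tag{7}$$

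**Theorem 1.** *Let $v_1,\dots,v_r$ be admissible and pairwise inequivalent, and let $\gamma_i\in\mathbb R$. If the sequence $\sum_i\gamma_iC_{v_i}(k\Delta t)$ is rational, then all $\gamma_i$ vanish.*

**Theorem 2.** *Among the models (6), the values $\mathbf Z(k\Delta t)$, $k\ge1$, determine the number $r$, the noise covariances $\mathbf C_Y(k\Delta t)$, and, up to order, the law of each process $\mathbf b_iX_{v_i}$ up to a sign and an additive constant.*

*If $\mathbf Y$ is Gaussian, the sign ambiguities are removed by the third-order correlations*

$$\big\langle\delta\mathbf X^*(t+k\Delta t)\otimes\delta\mathbf X^*(t)\otimes\delta\mathbf X^*(t)\big\rangle,\qquad\delta\mathbf X^*:=\mathbf X^*-\langle\mathbf X^*\rangle. \tag{8}$$

For $N=r=1$ the first part says that $Z$ determines $D^{(2)}$, and determines $D^{(1)}(x)$ up to the replacement by $\pm D^{(1)}(\pm x+x_0)$ with equal signs. Both theorems are proved in section VI.

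## V. Weights of the fast modes

The eigenfunctions $\phi_n=\psi_n/\psi_0$ of the generator have finite, nonzero limits $\phi_n^\pm$ at $\pm\infty$ (appendix A). With $s_+:=\max(s,0)$, define

$$E_n=\psi_n(0)^2+\frac{\psi_n'(0)^2}{\lambda_n},\qquad L_n=\Big(\frac{\lambda_n}{2a(d-1)}\Big)^{1/(d-1)},$$

$$S_v(\lambda)=\int_0^\infty\Big[v(x)-\sqrt{(v(x)^2-\lambda)_+}\,\Big]dx. \tag{9}$$

**Theorem 3.** *For every admissible $v$ and every integer $m\ge1$, as $n\to\infty$,*

$$I^{(m)}_n=\frac{\pi E_nL_n^m}{\Gamma\big(\frac m{d-1}\big)\sqrt{\lambda_n}}\left[\frac{1+o(1)}{\phi_n^+}+\frac{(-1)^m+o(1)}{\phi_n^-}\right]. \tag{10}$$

*Furthermore $\log E_n=O(\log\lambda_n)$, and*

$$\log|\phi_n^+|=S_v(\lambda_n)+O(\log\lambda_n),\qquad\log|\phi_n^-|=S_{\hat v}(\lambda_n)+O(\log\lambda_n). \tag{11}$$

Each end of the real axis contributes one term to Eq. (10). Because $\psi_n$ changes sign $n$ times, $\phi_n^+\phi_n^-$ has the sign $(-1)^n$. For $m=1$ and odd $n$ the two terms therefore have the same sign and cannot cancel. It follows that

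$$\log w_n\le-2\min\{S_v(\lambda_n),S_{\hat v}(\lambda_n)\}+O(\log\lambda_n),\quad\text{with equality for odd }n. \tag{12}$$

## VI. Extracting drift and diffusion functions

It is shown first that the logarithmic error in Eq. (12) hides none of the coefficients of $v$, apart from a translation.

For large $t$ the inverse function of $v$ has a convergent expansion

$$g(t)=\sum_{j\ge0}g_j\,t^{(1-j)/d},\qquad g_0=a^{-1/d}.$$

Put $k_\lambda(t)=t-\sqrt{(t^2-\lambda)_+}$, so that $0<k_\lambda(t)\le\min(t,\lambda/t)$ for $t>0$. Substituting $t=v(x)$ in Eq. (9) gives $S_v=\int_{t_0}^\infty k_\lambda g'\,dt+O(1)$ for a large fixed $t_0$. The terms with $j>d$ add up to $O(t^{-2})$ in $g'$ and thus contribute $O(\log\lambda)$. In the other terms the integral can be extended down to zero at a cost $O(1)$. Scaling $t$ by $\sqrt\lambda$ then yields $S_v=\Pi_v+O(\log\lambda)$, with

$$\Pi_v(\lambda)=\sum_{j=0}^d\frac{1-j}{d}\,\mu_j\,g_j\,\lambda^{\frac{d+1-j}{2d}},\qquad\mu_j=\int_0^\infty k_1(t)\,t^{\frac{1-j}d-1}dt. \tag{13}$$

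The constants $\mu_0,\dots,\mu_d$ are finite and positive and depend only on $d$.

**Lemma 1.** *If $\Pi_v=\Pi_{\tilde v}$, then $\tilde v$ is a translate of $v$.*

*Proof.* The leading exponent shows that the degrees agree. Comparing coefficients gives $g_j=\tilde g_j$ for $j=0,2,3,\dots,d$. A translation of $\tilde v$ changes only $\tilde g_1$, so $g_1=\tilde g_1$ may be assumed. Then $g-\tilde g=O(1/t)$, and

$$(\tilde v-v)(g(t))=\tilde v(g(t))-\tilde v(\tilde g(t))=O\big(t^{(d-1)/d}\,t^{-1}\big)\to0.$$

A polynomial that tends to zero at infinity vanishes. ∎

Two different finite sums of positive powers of $\lambda$ eventually differ by at least a positive power of $\lambda$. Such sums are therefore totally ordered. Let $\Lambda_v$ be the smaller of $\Pi_v$ and $\Pi_{\hat v}$. By Lemma 1, inequivalent polynomials have different $\Lambda_v$. Equation (12) now reads

$$\log w_n\le-2\Lambda_v(\lambda_n)+O(\log\lambda_n),\quad\text{with equality for odd }n. \tag{14}$$

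*Proof of Theorem 1.* By Eq. (5), the sequence in question consists of the moments of a finite signed measure $\nu$ on $[0,1]$. This measure is the sum of the masses $\gamma_iw_{i,n}$ placed at the points $e^{-\lambda_{i,n}\Delta t}$. If $P(\mathsf S)$ annihilates the sequence, all moments of $P\nu$ vanish. Hence $P\nu=0$, and $\nu$ has only finitely many atoms.

Suppose that some $\gamma_i$ are nonzero. Discard the others and number the polynomials so that $\Lambda_{v_1}$ is the smallest. Let $\lambda=\lambda_{1,n}$ with $n$ large and odd. By Eq. (14), the first process contributes a mass of modulus at least $\lambda^{-c}e^{-2\Lambda_{v_1}(\lambda)}$ at $e^{-\lambda\Delta t}$, for some constant $c$. Every other process has at most one eigenvalue equal to $\lambda$ and contributes at most $\lambda^{c}e^{-2\Lambda_{v_i}(\lambda)}$. Since $\Lambda_{v_i}-\Lambda_{v_1}$ grows like a power, the first contribution cannot be cancelled. Thus $\nu$ has infinitely many atoms, a contradiction. ∎

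*Proof of Theorem 2.* Take two models with the same $\mathbf Z(k\Delta t)$. Write both with one common representative for each equivalence class, absorbing signs and shifts in $\mathbf b_i$ and $\mathbf m$. Subtract the two versions of Eq. (7) and apply Theorem 1 to each entry. The same classes then occur in both models, with the same matrices $\mathbf b_i\mathbf b_i^t$. This fixes each $\mathbf b_i$ up to sign. The remainder $\mathbf C_Y(k\Delta t)-\mathbf C_Y(0)$ is then also fixed, and its limit gives $\mathbf C_Y(0)$.

For Gaussian noise the tensor (8) equals $\sum_i\mathbf b_i^{\otimes3}C^{(3)}_{v_i}(k\Delta t)$, where

$$C^{(3)}_v(\tau)=\sum_{n\ge1}I^{(1)}_n\big(I^{(2)}_n-2\langle X_v\rangle I^{(1)}_n\big)e^{-\lambda_n\tau}.$$

If $\hat v$ is a translate of $v$, the centered process is symmetric. Then $C_v^{(3)}=0$ and the sign is immaterial. Otherwise $\Pi_v\ne\Pi_{\hat v}$ by Lemma 1, so one term of Eq. (10) dominates for all large $n$. Since $L_n\to\infty$, the $n$th coefficient of $C_v^{(3)}$ then has modulus $\exp[-2\Lambda_v(\lambda_n)+O(\log\lambda_n)]$. The proof of Theorem 1 shows that these sequences $C^{(3)}_{v_i}(k\Delta t)$ are linearly independent. Hence $\mathbf b_i^{\otimes3}$, and with it $\mathbf b_i$, is determined. ∎

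## VII. Finite time series and strong noise

Now let $X^*=X+Y$ be scalar. The coefficients $\vartheta=(D^{(1)},D^{(2)})$ of Eq. (2) lie in a known compact set $\Theta$, whose elements have a fixed odd degree $d\ge3$, negative leading coefficient and $D^{(2)}>0$. The noise is centered and Gaussian with $C_Y(k\Delta t)=\sigma^2M^k$. Both $\sigma\ge1$ and $M\in[0,1)$ are unknown. The data are $X^*_i=X^*(i\Delta t)$ for $1\le i\le i_{\max}$. In the following limits $\vartheta$, $M$ and $\Delta t$ are fixed.

**Theorem 4.** *(a) There is an estimator, based only on the sample values of $Z$, with the following property. If $i_{\max}/\sigma^4\to\infty$, its distance from the set of parameters of the processes $\pm X+\mathrm{const}$ tends to zero in probability.*

*(b) If $i_{\max}/\sigma^4\to0$, the total variation distance between the law of the data and the law of a record of $\langle X\rangle+Y$ tends to zero.*

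Reconstruction thus becomes possible at the same order of record length at which the fluctuations of the signal can first be detected.

*Proof of (a).* Let $\tilde Z_k$ be the sample mean of $(X^*_{i+k}-X^*_i)X^*_i$, and let $\tilde Z_k=0$ for $k\ge i_{\max}$. The summands have second moments $O(\sigma^4)$. Their correlations decay geometrically, because the chain $(X_i,Y_i)$ has a spectral gap independent of $\sigma$. Hence $\tilde Z_k-Z(k\Delta t)\to0$ in probability for each $k$.

Let $Z_\vartheta(k)$ be the noise-free value of $Z(k\Delta t)$. It is continuous in $\vartheta$, because the stationary density and the solutions of Eq. (2) depend continuously on $\vartheta$, with moments bounded on $\Theta$. Put $\|s\|=\sum_{k\ge1}2^{-k}\min(1,|s_k|)$. Choose $(\tilde\vartheta,\tilde V,\tilde M)$ from a countable dense subset of $\Theta\times[0,\infty)\times[0,1]$ so as to minimize

$$\big\|\tilde Z_k-Z_{\tilde\vartheta}(k)+\tilde V(1-\tilde M^k)\big\|$$

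to within $1/i_{\max}$. At the true parameters this quantity tends to zero in probability. So for every $k\geq1$

$$Z_{\tilde\vartheta}(k)-Z_\vartheta(k)=\tilde V(1-\tilde M^k)-\sigma^2(1-M^k)+o_P(1).$$

The operator $(\mathsf S-1)(\mathsf S-M)(\mathsf S-\tilde M)$ has bounded coefficients and annihilates the explicit terms on the right. Therefore

$$\big\|(\mathsf S-1)(\mathsf S-M)(\mathsf S-\tilde M)(Z_{\tilde\vartheta}-Z_\vartheta)\big\|\to0$$

in probability. The left side is a continuous function of $(\tilde\vartheta,\tilde M)$ on a compact set. By Theorem 1 it vanishes only if $\tilde\vartheta$ belongs to $\pm X+\text{const}$. This proves (a).

*Proof of (b).* The function $2\int v$ is a bounded perturbation of a uniformly convex function. The stationary law therefore satisfies a logarithmic Sobolev inequality, and the transition operator over the time $\Delta t$ is a contraction from $L^2$ to $L^q$ for some $q>2$ [15, Ch. 5]. Alternating this bound with Hölder's inequality, as in [16], gives

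$$\Big\langle\prod_if_i(X_i)\Big\rangle\le\prod_i\|f_i\|_{L^{p}},\qquad \frac1p=\frac12-\frac1q.$$

The stationary law is sub-Gaussian. The centered record $\mathbf x=(X_i-\langle X\rangle)_i$ thus satisfies $\langle e^{\mathbf t\cdot\mathbf x}\rangle\le e^{\kappa|\mathbf t|^2/2}$ for all $\mathbf t$, with $\kappa$ independent of $i_{\max}$.

The correlation matrix $\mathbf R$ of the noise has an inverse of operator norm at most $\varrho=(1+M)/(1-M)$. Let $\mathbf x'$ be an independent copy of $\mathbf x$, and $\mathbf g$ an independent standard Gaussian vector. For large $\sigma$, the $\chi^2$ divergence of the two laws satisfies

$$1+\chi^2=\big\langle e^{\mathbf x^t\mathbf R^{-1}\mathbf x'/\sigma^2}\big\rangle\le\big\langle e^{\kappa\varrho^2|\mathbf x|^2/2\sigma^4}\big\rangle=\big\langle e^{\sqrt\kappa\varrho\,\mathbf g\cdot\mathbf x/\sigma^2}\big\rangle\le\Big(1-\frac{\kappa^2\varrho^2}{\sigma^4}\Big)^{-i_{\max}/2}.$$

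The right side tends to one. ∎

## VIII. Examples

For the tilted quartic potential, $v=x^3+\alpha x+\beta$, one has $g(t)=t^{1/3}-\frac\alpha3t^{-1/3}-\frac\beta3t^{-2/3}+\dots$. For odd $n$, Eq. (14) becomes

$$-\tfrac12\log w_n=\frac{\mu_0}3\lambda_n^{2/3}+\frac{\mu_2}9\,\alpha\,\lambda_n^{1/3}-\frac{2\mu_3}9\,|\beta|\,\lambda_n^{1/6}+O(\log\lambda_n).$$

Each coefficient appears at its own power of $\lambda_n$, and only the sign of the tilt is lost.

Nonlinearity of the drift is essential. A linear drift gives an exponential autocovariance, which cannot be told apart from that of the noise. This remains so for a wide range of state-dependent diffusion functions [17]. Inequivalence of the sources is also needed, since equivalent sources enter Eq. (7) only through the sum of their matrices $\mathbf b_i\mathbf b_i^t$.

Theorem 2 does not extend to all coupled polynomial equations in two dimensions. Let

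$$dx=-x\,dt+\sqrt2\,dW_1,\qquad dy=\Big[-y+\sum_{j=2}^dc_j\,\mathrm{He}_j(x)\Big]dt+\sqrt2\,dW_2,$$

with Hermite polynomials $\mathrm{He}_j$ and all $c_j\ne0$. One has

$$\langle\mathrm{He}_j(x(0))\,\mathrm{He}_l(x(\tau))\rangle=\delta_{jl}\,j!\,e^{-j|\tau|}.$$

So $\mathbf Z$ is diagonal and depends only on the squares $c_j^2$, and $2^{d-1}$ different equations share it. The two diagonal entries of $\mathbf Z$ are linearly independent functions, so the only linear maps preserving $\mathbf Z$ are the four sign changes of the coordinates. For $d\ge4$, some of these equations are therefore not affine images of each other.

## IX. Conclusions

For a scalar process with nonlinear polynomial drift and constant diffusion, the statistic that serves in [2] to calibrate the measurement noise already determines the Langevin equation, up to shift and reflection. The noise may be slower than the signal. Several inequivalent signals of this kind can even be identified from the autocovariance of their sum.

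The proof uses exponentially small weights and is not meant as a numerical recipe. Theorem 4 gives the exponent of $\sigma$, but no bound on the conditioning of the fit, which may be poor for high degrees. Nonlinear drift combined with state-dependent diffusion has not been treated, and neither has non-polynomial drift.

## Appendix A: Eigenfunctions on the real axis

In both appendices $\lambda=\lambda_n$, and $c,c'$ denote positive constants independent of $n$.

### 1. Limits at infinity

Choose $x_0$ such that $v$ is positive and increasing on $[x_0,\infty)$. On this half-line put $T(x)=\int_x^\infty dt/(2v(t))$ and consider

$$\phi(x)=1-\lambda\int_x^\infty\psi_0^{-2}(t)\int_t^\infty\psi_0^2(t')\,\phi(t')\,dt'\,dt.$$

Since $\int_t^\infty\psi_0^2\le\psi_0^2(t)/(2v(t))$, the $j$th term of the Neumann series is bounded by $(\lambda T)^j/j!$. The sum solves $\phi''-2v\phi'=-\lambda\phi$, with $\phi\to1$ and $\phi'\to0$ at $+\infty$.

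The operator $H$ is in the limit-point case, so $\psi_n$ is a nonzero multiple of $\psi_0\phi$. Thus $\phi_n^+$ exists and is nonzero, $\phi_n'\to0$, and

$$|\phi_n(x)|\le|\phi_n^+|\,e^{\lambda T(x)}\qquad(x\ge x_0). \tag{A1}$$

Replacing $v$ by $\hat v$ gives the corresponding statements at $-\infty$.

### 2. Amplitude at the origin

Choose $x_1$ such that $\operatorname{sgn}(x)U'(x)\ge2$ for $|x|\ge x_1$. On $[-x_1,x_1]$ the function $\mathcal E=\psi_n^2+\psi_n'^2/\lambda$ satisfies $|\mathcal E'|\le c\,\mathcal E/\sqrt\lambda$. Hence $\mathcal E=E_n(1+o(1))$ there. Since $\int\mathcal E\le2-\min U/\lambda$, it follows that $E_n=O(1)$.

Integrating $[\psi_n'^2+(\lambda-U)\psi_n^2]'=-U'\psi_n^2$ over both half-lines gives

$$\psi_n'(0)^2+(\lambda-U(0))\psi_n(0)^2=\tfrac12\int\operatorname{sgn}(x)U'\psi_n^2\,dx\ \ge\ 1-cE_n.$$

So $E_n\ge1/(\lambda+c')$, and $\log E_n=O(\log\lambda)$.

## Appendix B: Proof of Theorem 3

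### 1. Scaling

Put $\ell=(\sqrt\lambda/a)^{1/d}$, $h=1/(\ell\sqrt\lambda)$ and $x=\ell z$. Then $h\to0$, and powers of $\lambda$ are $e^{o(1/h)}$. From now on primes denote derivatives in $z$. The polynomial $u(z)=v(\ell z)/\sqrt\lambda$ is monic and tends to $z^d$ coefficientwise. One has

$$h^2\psi_n''+p^2\psi_n=0,\qquad p^2=1-u^2+hu',\qquad\psi_0=\psi_0(0)\,e^{-\frac1h\int_0^zu}. \tag{B1}$$

The limiting quantities are

$$p_0=\sqrt{1-z^{2d}},\qquad\xi_0=\int_0^zp_0,\qquad\eta=\operatorname{Im}\xi_0,\qquad\Phi=i\xi_0-\frac{z^{d+1}}{d+1}.$$

The principal root is used in the unit disc and in the sector $0<\arg z<\pi/d$, and is extended continuously to their boundaries. For $|z|>1$ in this sector, $ip_0=z^d\sqrt{1-z^{-2d}}$. Thus $\Phi'=O(|z|^{-d})$ there, and $\Phi$ has a single limit at infinity. Integration along the real axis shows that $\operatorname{Re}\Phi(\infty)=-s$, where

$$s=\frac1{d+1}+\int_1^\infty\big(t^d-\sqrt{t^{2d}-1}\,\big)dt\ >\ \frac1{d+1}+\frac1{2(d-1)}. \tag{B2}$$

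### 2. The contour

**Lemma 2.** *The open unit disc contains a point $z_A$ on the positive imaginary axis, a point $z_B$ with argument $\theta\in\big(\frac{\pi}{2(d-1)},\frac\pi d\big)$, and a smooth arc from $z_A$ to $z_B$, with the following properties.*

1. *The derivative of $\eta$ along the arc is positive.*
2. *$\eta(z_A)>s+1/(d+1)$.*
3. *$\frac{d}{dt}\operatorname{Re}\Phi(te^{i\theta})\ge t^{-d}/8$ for $t\ge|z_B|$.*

*The angle $\theta$ can be taken arbitrarily close to $\pi/d$.*

*Proof.* Let $z_1=e^{i\pi/d}$ and $\eta_1=\eta(z_1)$. For $t\ge1$ one has $\Phi'(tz_1)=t^d-\sqrt{t^{2d}-1}$. Computing $\operatorname{Re}\Phi(\infty)$ along this ray gives $-s=-\eta_1+s\cos(\pi/d)$. By Eq. (B2), $(d+1)s$ exceeds $2$ for $d=3$ and exceeds $3/2$ for $d\ge5$. In the second case $\cos(\pi/d)>4/5$. In both cases

$$\eta_1-s=s\cos(\pi/d)>\frac1{d+1}. \tag{B3}$$

In the open disc $\operatorname{Re}p_0>0$. So $\eta$ has a positive derivative in the vertical direction, and it vanishes on the real diameter. In particular $\xi_0$ maps the closed upper half disc into the closed upper half plane. Since $\xi_0(z_1^{\pm1}z)=z_1^{\pm1}\xi_0(z)$, points of the disc with argument in $[\pi/d,\pi-\pi/d]$ have images with argument in the same interval.

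The Taylor coefficients of $\xi_0(z)/z$ after the constant term are nonpositive, so $|\xi_0|\ge\xi_0(1)$ on the unit circle. Consequently

$$\eta\ge\xi_0(1)\sin(\pi/d)=\eta_1\qquad\text{for }|z|=1,\quad\pi/d\le\arg z\le\pi/2.$$

Take $z_B=z_1-i\varepsilon$ with small $\varepsilon>0$. Then $\eta(z_B)<\eta_1$. For each $t\in[0,\cos(\pi/d)]$ there is exactly one point of the open upper half disc with real part $t$ and

$$\eta=\eta(z_B)-\varepsilon\,[\cos(\pi/d)-t].$$

These points form a smooth arc with property 1. As $\varepsilon\to0$ one has $\theta\uparrow\pi/d$ and $\eta(z_A)\to\eta_1$, so property 2 follows from Eq. (B3).

Finally, $t^d\operatorname{Re}[e^{i\theta}\Phi'(te^{i\theta})]$ is continuous for $t\in[1/2,\infty]$ and $\theta\in[\pi/(2d),\pi/d]$. For $\theta=\pi/d$ and $t\ge1$ it is at least $\frac12\cos(\pi/d)\ge\frac14$. This gives property 3 for small $\varepsilon$. ∎

Fix these objects, with $\theta>\pi/(d+1)$. "The ray" will mean $\{te^{i\theta}:t\ge|z_B|\}$. Put

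$$\Sigma=\{|z|\ge2,\ 0\le\arg z\le\theta\},\qquad\omega(z)=\frac{z^{1-d}}{2(d-1)h}.$$

Define $R>0$ by $\omega(R)=1$. Then $R\to\infty$ and $\ell R=L_n$. The contour $\mathcal C$ runs straight from $0$ to $z_A$, along the arc to $z_B$, along the ray to $Re^{i\theta}$, and along the circle $|z|=R$ to $R$.

### 3. WKB solutions

Consider the union of a disc $|z|\le\rho<1$ containing the arc, the ray, and the set $\{|z|\ge3/2,\ 0\le\arg z\le\theta\}$. Let $\Omega$ be a thin simply connected neighbourhood of this union, at positive distance from the zeros of $1-z^{2d}$. For large $n$ there is a branch of $p$ in $\Omega$ with $p/p_0\to1$ uniformly, where $p_0$ is continued analytically. Put $\xi=\int_0^zp$.

The Liouville–Green theorem [18, Ch. 6, Thm. 11.1], with reference point at infinity on the ray, provides a solution $y=p^{-1/2}e^{i\xi/h}(1+\epsilon)$ of $h^2y''+p^2y=0$ with

$$|\epsilon|,\ |h\epsilon'/p|\ \le\ \exp\Big(h\int\big|p^{-1/2}(p^{-1/2})''\big|\,|dz|\Big)-1.$$

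The bound holds at every point that can be joined to infinity by a piecewise smooth path in $\Omega$, ending along the ray, on which $\operatorname{Im}\xi$ does not decrease. The integral is taken over that path. Its integrand is $O((1+|z|)^{-d-2})$, uniformly in $n$.

For large $n$ it suffices that $\operatorname{Im}(p_0\,dz)\ge c\,|p_0\,dz|$ along the path. This holds in the following cases.

- It holds on the segment from $-z_A$ to $z_A$, where $p_0>0$, and on the arc, by property 1.
- It holds on the ray, where $\theta\le\arg(p_0\,dz)\le\theta+\pi/2<\pi$.
- For a point of $\Sigma$, use the coordinate $\zeta=z^{d+1}$, in which the ray has argument between $\pi$ and $4\pi/3$. Move far in the direction $e^{3\pi i/4}$, and then in the direction $e^{7\pi i/5}$ until the ray is met. This path stays in $\Omega$, with $|\zeta|$ at least $2^{-1/2}$ times its initial value. The condition holds because $ip_0\,dz=\sqrt{1-z^{-2d}}\,d\zeta/(d+1)$, and the argument of the root has modulus below $\pi/20$.

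The entire function $y$ therefore satisfies

$$y=p^{-1/2}e^{i\xi/h}(1+O(h)),\qquad hy'=ip^{1/2}e^{i\xi/h}(1+O(h)) \tag{B4}$$

uniformly on the segment $[-z_A,z_A]$, the arc, the ray and $\Sigma$. For fixed $n$ the error terms tend to zero as $z\to\infty$ in $\Sigma$.

Write $\bar y(z):=\overline{y(\bar z)}$ and $\mathcal W(f_1,f_2)=f_1f_2'-f_1'f_2$. Evaluating Eq. (B4) at $0$ shows that, for some $\alpha\in\mathbb C$,

$$\mathcal W(\bar y,y)=\frac{2i}h(1+O(h)),\qquad\psi_n=\alpha y+\bar\alpha\bar y,\qquad4|\alpha|^2=E_n(1+o(1)). \tag{B5}$$

Let $\hat y$ be the solution constructed in the same way for $\hat v$, and put $y_-(z)=\overline{\hat y(-\bar z)}$. It solves the same equation as $y$ and also satisfies Eq. (B4) on $[-z_A,z_A]$. Hence $\psi_n=\alpha_-y_-+\bar\alpha_-\bar y_-$ with $|\alpha_-|/|\alpha|\to1$.

Write $y_-=c_1y+c_2\bar y$. Evaluating $\mathcal W(y,y_-)$ at $z_A$ gives $c_2=O(e^{-2\operatorname{Im}\xi(z_A)/h})$. Comparing the two decompositions of $\psi_n$ gives $\alpha=\alpha_-c_1+\bar\alpha_-\bar c_2$, and so

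$$\alpha y-\alpha_-y_-=\bar\alpha_-\bar c_2\,y-\alpha_-c_2\,\bar y.$$

On $[0,z_A]$ both $y$ and $\bar y$ are $O(e^{\operatorname{Im}\xi(z_A)/h})$. Therefore

$$|\alpha y-\alpha_-y_-|\le|\alpha|\,e^{-(\eta(z_A)-o(1))/h}\qquad\text{on }[0,z_A]. \tag{B6}$$

### 4. Behaviour at infinity

Put $G=u\,\psi_0\,p^{-1/2}e^{i\xi/h}$. Then $\psi_0y=(G/u)(1+O(h))$ on the ray and in $\Sigma$. Expanding $ip=u\sqrt{1-(1+hu')/u^2}$ in $\Sigma$ yields

$$\frac{hG'}G=ip-u+h\Big(\frac{u'}u-\frac{p'}{2p}\Big)=-\frac1{2u}+O\big(|z|^{-3d}+h^2|z|^{-d-2}\big)=-\frac{1+O(|z|^{-2d})+o(1)}{2z^d}.$$

So $G$ has a limit $K\ne0$ at infinity in $\Sigma$, and

$$G=K\exp\big[\omega\,(1+O(|z|^{-2d})+o(1))\big]\qquad\text{in }\Sigma. \tag{B7}$$

On bounded parts of the ray, $hG'/G\to\Phi'$ uniformly. For large $|z|$ one has $\Phi'=-(1+O(|z|^{-2d}))/(2z^d)$. Hence $|z|^d(hG'/G-\Phi')\to0$ uniformly on the whole ray. Property 3 then implies, for large $n$,

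$$|G|\le|K|\,e^{-|\omega|/8}\qquad\text{on the ray}. \tag{B8}$$

The constant $K$ is now computed in two ways. As $z\to+\infty$ one has $hy'/y\sim u$ and, by appendix A, $h\psi_n'/\psi_n\sim-u$. Thus $\mathcal W(\psi_n,y)=2\phi_n^+K/h$. This Wronskian also equals $\bar\alpha\mathcal W(\bar y,y)$, so Eq. (B5) gives

$$\alpha K=\frac{i|\alpha|^2}{\phi_n^+}(1+O(h))=\frac{iE_n}{4\phi_n^+}(1+o(1)). \tag{B9}$$

For the second computation, note that the only zero of $p^2$ near the sector $0\le\arg z\le\theta$ is a simple real zero close to $1$. The path defining $\xi$ can thus be moved onto the real axis from above. This gives

$$\log|K|=\log\psi_0(0)+\lim_{z\to+\infty}\Big[\tfrac12\log u(z)-\frac1h\int_0^z\Big(u-\sqrt{(u^2-1-hu')_+}\Big)\Big].$$

On $[0,2]$, omitting $hu'$ changes the integral by $O(h)$, because $|\sqrt{A_+}-\sqrt{B_+}|\le|A-B|/\sqrt{|B|}$. On $[2,\infty)$ one has

$$\sqrt{u^2-1}-\sqrt{u^2-1-hu'}=\frac{hu'}{2u}+O(hz^{-2}),$$

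and the first term on the right cancels the logarithm. What remains is

$$\log|K|=-S_v(\lambda)+O(1)=-\frac{s+o(1)}h. \tag{B10}$$

Equations (B5), (B9) and (B10), together with $\log E_n=O(\log\lambda)$, prove Eq. (11) for $\phi_n^+$. Reflection gives it for $\phi_n^-$.

### 5. Evaluation of the integral

By Cauchy's theorem,

$$\int_0^{L_n}x^m\psi_0\psi_n\,dx=2\operatorname{Re}\int_{\mathcal C}(\ell z)^m\psi_0\,\alpha y\,\ell\,dz.$$

The integral over $[-L_n,0]$ is treated in the same way, using $\alpha_-y_-$ and the mirror image of $\mathcal C$ in the imaginary axis, traversed towards $0$. A contribution will be called negligible if it is $O(|\alpha|e^{-(s+c)/h})$.

*Segments and arcs.* The two contours traverse $[0,z_A]$ in opposite directions, so only $\alpha y-\alpha_-y_-$ enters there. It is bounded by Eq. (B6). On the arc, $\alpha y$ obeys the same bound by Eq. (B4) and property 1, and so does $\alpha_-y_-$ on the mirror arc. In the unit disc $|\psi_0|\le\exp[(\frac1{d+1}+o(1))/h]$. By property 2 all these contributions are negligible.

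*Real tails.* One has $\lambda T(L_n)\to1$. By Eqs. (B9) and (B10), $|\phi_n^+|=|\alpha|e^{(s+o(1))/h}$. Equation (A1) therefore bounds the integral over $[L_n,\infty)$ by

$$c'\,|\phi_n^+|\int_{L_n}^\infty x^m\psi_0^2\,dx\le|\alpha|\,e^{(s+o(1)-cR^{d+1})/h}.$$

This is negligible because $R\to\infty$. The same holds for the left tail.

*Ray and circle.* Use $\omega$ as the variable of integration, and put $\beta=m/(d-1)$. Then $(\ell z)^m=L_n^m\omega^{-\beta}$ and $\ell\,dz/z^d=-2\,d\omega/\sqrt\lambda$. This part of the integral over $\mathcal C$ equals

$$-\frac{2\alpha KL_n^m}{\sqrt\lambda}\int\omega^{-\beta}\,\frac GK\,(1+o(1))\,d\omega,$$

with a uniform error term. The path comes in along $\arg\omega=-(d-1)\theta\in(-\pi,-\pi/2)$, starting at a modulus of order $1/h$, and then follows the unit circle to $\omega=1$.

By Eqs. (B7) and (B8) and dominated convergence, the last integral tends to $J=\int\omega^{-\beta}e^\omega d\omega$, taken over the lower half of a Hankel contour. Hankel's formula gives $J-\bar J=2\pi i/\Gamma(\beta)$. Inserting Eq. (B9) and taking twice the real part yields

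$$\frac{\pi E_nL_n^m}{\Gamma(\beta)\sqrt\lambda}\;\frac{1+o(1)}{\phi_n^+}.$$

The mirror contour gives the same expression with $\phi_n^-$ and a factor $(-1)^m$. Each of the two terms has modulus $|\alpha|e^{-(s+o(1))/h}$, so the negligible contributions can be absorbed in their error terms. This proves Eq. (10). ∎
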